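# Limits of weight optimization in the distributed Kalman filtering algorithm for stochastic regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed Kalman filtering (KF) algorithm analyzed by Xie, Gan and Liu tracks the drifting parameter of a stochastic regression model by covariance intersection with fixed weights. This paper determines how much can be gained by recomputing the weights from the current covariances. We consider the worst steady-state tracking error over strongly connected networks with self-loops and diameter $D$, under the cooperative information condition with fixed constants. First, on a path with a two-dimensional parameter, every continuous, time-invariant and memoryless weight rule has error at least $cD^2$ from some initial covariances, even if it sees the covariances of the whole network. Second, the standard rule that minimizes the determinant has error exponential in $D$ on another path, from all diagonal initial covariances. Third, the rule that minimizes the trace has error $O(D^2)$, uniformly in the number of sensors, for regressors that need not be independent or stationary. The bounds hold for the mean-square error under Gaussian noise independent of the regressors, and for the $L_p$ error under arbitrary bounded noise. Thus the trace rule is minimax optimal in order within this class, and the determinant rule is exponentially worse.

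**Index Terms.** Distributed Kalman filtering, covariance intersection, optimized weights, lower bound, cooperative information condition

## I. Introduction

A sensor network without a fusion center has to combine estimates whose correlations are unknown. Covariance intersection [2] does this by taking a convex combination of inverse covariance matrices. The weights can be fixed in advance, or each sensor can optimize them at every step, usually by minimizing the trace or the determinant of its fused covariance. Both criteria are in current use [3], [4], and for a single fusion of two estimates covariance intersection is optimal [5]. In a network, however, the output of one fusion is the input of the next. A choice that is best for one sensor may discard information that a distant sensor needs.

Much of the stability theory concerns prescribed weights. For example, [6] proved boundedness under collective observability, [7] characterized the steady state by harmonic-coupled Riccati equations, and [8] related the covariance to observability Gramians of time-varying systems. Optimized weights were used in [9], but only when they improve on a fixed choice in the matrix order. The resulting bound is that of the fixed choice, and it contains a factor exponential in the number of sensors. Trace-optimal weights were used in [3], where asymptotic stability of the noise-free error was studied. These works allow general state dynamics and have deterministic observation matrices.

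For stochastic regressors, Xie, Gan and Liu [1] extended Guo's single-sensor theory [10] to a filter with one diffusion step per sample and a fixed balanced adjacency matrix $\mathcal A$. Their proof passes through the smallest entry of $\mathcal A^D$, where $D$ is the diameter. This entry is at most $1/n$ in a network of $n$ sensors, and it can be exponentially small in $D$. They also suggest that optimizing the adjacency matrix may close the gap between distributed and centralized estimation. To our knowledge, the best achievable dependence on the network has not been determined, and the trace and determinant criteria have not been separated in this respect.

We study the model of [1] under its cooperative information condition, on strongly connected digraphs with self-loops. The contributions are as follows.

1. No continuous, time-invariant and memoryless weight rule has error $o(D^2)$ in the worst case over networks, regressors and initial covariances (Theorem 4.1).
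2. The determinant rule has error exponential in $D$ on an undirected path with constant two-dimensional regressors and any diagonal initial covariances (Theorem 4.2).
3. The trace rule has covariance $O(D^2)$ up to an exponential tail, with constants independent of the graph and of $n$. This gives matching bounds on the error (Theorems 4.3 and 4.4). Neither balance nor a positive lower bound on the weights is needed.

The lower bounds concern the true error as well as the covariance that the filter reports. The closest analogue of the first result is the quadratic lower bound of Olshevsky and Tsitsiklis [11] for smooth memoryless averaging on a line, which is also proved at an equilibrium. Here no average is preserved, and the obstruction is a competition between two coordinates of the parameter. The other two results start from the classical optimality conditions of experimental design [12], [13].

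Section II describes the model and the algorithm, and Section III gives the error equation, definitions and assumptions. The results are stated in Section IV and proved in Section V. Section VI compares optimized and balanced weights on an example, and Section VII concludes.

**Basic notations:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathrm{Tr}$ for the trace, and $\|\cdot\|_{L_p}$ for the $L_p$ norm of a random variable. Symmetric matrices are compared in the positive semidefinite order. The coordinate vectors of $\mathbb R^2$ are $e_1,e_2$, and $f(x)=x/(1+x)$.

## II. Problem Formulation

### A. Graph Theory

The sensors are the vertices $1,\dots,n$ of a digraph $\mathcal G$, with $n\ge2$. The set $\mathcal N_i$ consists of the vertices that have an arrow to $i$. The diameter $D$ is the largest directed distance between two vertices. *Weights* are numbers $a_{ji}\ge0$ that vanish for $j\notin\mathcal N_i$ and satisfy $\sum_j a_{ji}=1$ for every $i$. They are *balanced* if also $\sum_i a_{ji}=1$ for every $j$.

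### B. Observation Model

For $k\ge0$, sensor $i$ sees a random regressor $\varphi_{k,i}\in\mathbb R^m$ and a scalar $y_{k,i}$, where

$$
y_{k,i}=\varphi_{k,i}^\top\theta_k+v_{k,i},\qquad \theta_{k+1}=\theta_k+\delta_{k+1}. \tag{1}
$$

Here $v_{k,i}$ is the observation noise and $\delta_{k+1}$ is the parameter variation.

### C. Distributed KF Algorithm

Fix $Q>0$ and $r_i>0$. The initial values $\theta_0$, $\hat\theta_{0,i}$ and $P_{0,i}>0$ are deterministic.

**Algorithm 1.** At time $k\ge 0$, sensor $i$ performs two steps.

*Adapt:* with $L_{k,i}=P_{k,i}\varphi_{k,i}/(r_i+\varphi_{k,i}^\top P_{k,i}\varphi_{k,i})$,

$$
\begin{aligned}
\bar\theta_{k+1,i}&=\hat\theta_{k,i}+L_{k,i}(y_{k,i}-\varphi_{k,i}^\top\hat\theta_{k,i}),\\
\bar P_{k+1,i}&=(P_{k,i}^{-1}+r_i^{-1}\varphi_{k,i}\varphi_{k,i}^\top)^{-1}+Q.
\end{aligned}\tag{2}
$$

*Combine:* with weights $a_{ji}=a_{ji}(k+1)$,

$$
P_{k+1,i}^{-1}=\sum_{j}a_{ji}\bar P_{k+1,j}^{-1},\qquad
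\hat\theta_{k+1,i}=P_{k+1,i}\sum_{j}a_{ji}\bar P_{k+1,j}^{-1}\bar\theta_{k+1,j}. \tag{3}
$$

Constant balanced weights give the algorithm of [1]. Under the *trace rule*, sensor $i$ chooses its weights to minimize $\mathrm{Tr}P_{k+1,i}$. Under the *determinant rule*, it minimizes $\det P_{k+1,i}$. Ties are broken by a fixed measurable function of the received matrices. Neither rule needs extra communication.

## III. Some Preliminaries

### A. Error Equation

By (1)–(3), the errors $\tilde\theta_{k,i}=\theta_k-\hat\theta_{k,i}$ satisfy

$$
\tilde\theta_{k+1,i}=P_{k+1,i}\sum_j a_{ji}\bar P_{k+1,j}^{-1}
\big[(I-L_{k,j}\varphi_{k,j}^\top)\tilde\theta_{k,j}-L_{k,j}v_{k,j}+\delta_{k+1}\big]. \tag{4}
$$

Put

$$
q=\mathrm{Tr}Q,\quad q_0=\lambda_{\min}(Q),\quad
T_k=\max_i\mathrm{Tr}P_{k,i},\quad \rho_k=\max_i\|P_{k,i}\|,\quad \rho=\limsup_{k\to\infty}\rho_k .
$$

Matrix inversion is convex, and $Q\le\bar P_{k+1,j}\le P_{k,j}+Q$. Hence, for any weights,

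$$
P_{k+1,i}\ge Q,\qquad T_{k+1}\le T_k+q. \tag{5}
$$

### B. Some Definitions

**Definition 3.1.** A *memoryless rule* is a time-invariant map from the current matrices $(\bar P_1,\dots,\bar P_n)$ to weights. It may also depend on the graph and the current regressors. It is *continuous* if the fused matrices $(P_1,\dots,P_n)$ depend continuously on $(\bar P_1,\dots,\bar P_n)$.

**Remark 3.1.** Constant weights, balanced or not, form a continuous memoryless rule. So do the trace and determinant rules. Indeed, $\mathrm{Tr}X^{-1}$ and $-\log\det X$ are strictly convex on $X>0$. The optimal fused matrix is therefore unique, and compactness of the set of weights makes it continuous.

**Definition 3.2.** The *Gaussian error* is

$$
J_G=\limsup_{k\to\infty}\max_i\mathbb E\|\tilde\theta_{k,i}\|^2,
$$

computed when all $\delta_k\sim N(0,Q)$ and $v_{k,i}\sim N(0,r_i)$ are independent of each other and of the regressors. For $m=2$ and deterministic regressors, the *drift error* is

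$$
J_d=\limsup_{k\to\infty}\max_i\|\tilde\theta_{k,i}\|,
$$

computed when $v_{k,i}\equiv0$ and $\delta_k\equiv e_1+e_2$.

### C. Assumptions

**Assumption 3.1 (Network Topology).** The digraph $\mathcal G$ is strongly connected, and $i\in\mathcal N_i$ for every $i$.

Thus any two vertices are joined by a walk of every length $d\ge D$, a property also used in [1].

Let $\psi_{t,i}=\varphi_{t,i}/(1+\|\varphi_{t,i}\|^2)^{1/2}$.

**Assumption 3.2 (Cooperative Information Condition [1]).** The regressors are adapted to a filtration $\{\mathcal F_t\}$. There are an integer $h\ge1$ and constants $M\ge1$, $\lambda\in(0,1)$ such that

$$
G_k=\frac1{n(h+1)}\sum_{i=1}^n\sum_{t=kh+1}^{(k+1)h}\psi_{t,i}\psi_{t,i}^\top,\qquad
\lambda_k=\lambda_{\min}\big(\mathbb E[G_k\mid\mathcal F_{kh}]\big)
$$

satisfy $\mathbb E\prod_{j=l+1}^{k}(1-\lambda_j)\le M\lambda^{k-l}$ for all $k>l\ge0$.

We call $m,h,M,\lambda,Q,\min_i r_i,\max_i r_i$ the *model constants*. The letters $c,C$ denote positive constants that depend only on these and may change from line to line. In particular, they do not depend on $n$, $\mathcal G$ or the initial values.

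## IV. The Main Results

We begin with two lemmas that connect the reported covariance with the true error. The first is a version of the standard Lyapunov estimate [1], [6], [10], with a maximum over the sensors so that balance is not needed.

**Lemma 4.1.** For any weights and any solution of (4), let $V_k=\max_i\tilde\theta_{k,i}^\top P_{k,i}^{-1}\tilde\theta_{k,i}$. If $R\ge\max\{\rho_k,q_0\}$, then

$$
V_{k+1}\le e^{-q_0/(3R)}V_k+\max_i\frac{v_{k,i}^2}{r_i}+\frac{2\|\delta_{k+1}\|^2}{q_0}.
$$

**Lemma 4.2.** Let $Q=I$, and let the regressors and weights be deterministic. Then $J_G\ge\rho/28$. If $m=2$ and all $P_{k,i}$ are diagonal, then also $J_d\ge\rho$. Both statements include the case $\rho=\infty$.

The first theorem limits what any continuous memoryless rule can achieve. All paths below are undirected, have self-loops, and have their vertices numbered in order.

**Theorem 4.1.** Let $m=2$, $Q=I$, and let $r_i>0$ be arbitrary. On the path with $3N$ vertices, take

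$$
\varphi_{k,i}=\begin{cases}e_1,& i\le N,\\ 0,& N<i\le 2N,\\ e_2,& i>2N.\end{cases}
$$

For every continuous memoryless rule there are diagonal initial covariances for which $\rho\ge N^2/338$. For these covariances and any initial estimates,

$$
\min\{J_G,J_d\}\ge10^{-5}D^2 .
$$

The determinant rule can be much worse than this.

**Theorem 4.2.** Let $m=2$, $Q=I$ and $r_i=1$. On the path with $4N$ vertices, take

$$
\varphi_{k,i}=\begin{cases}10e_2,& i\le N,\\ 10e_1,& i=N+3,\ N+6,\ \dots,\ 4N,\\ 0,&\text{otherwise.}\end{cases}
$$

Under the determinant rule, all diagonal initial covariances give $\rho\ge1.1^N/2$. Hence, for any initial estimates,

$$
\min\{J_G,J_d\}\ge 1.1^{D/4}/56 .
$$

**Remark 4.1.** The two examples have $G_k=I/12$ and $G_k=25I/202$, respectively. Both therefore satisfy Assumption 3.2 with $h=M=1$ and $\lambda=11/12$, for every $N$. The excitation does not weaken as the network grows.

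We now turn to upper bounds.

**Theorem 4.3.** Suppose Assumptions 3.1 and 3.2 hold. Put $B=D^2$ for the trace rule and $B=Dm^D$ for the determinant rule. There is a time $k_0\ge1$, depending only on $T_0$, $D$ and the model constants, such that

$$
\mathbb P\{T_k>CB+x\}\le Ce^{-cx}\qquad\text{for all }k\ge k_0,\ x\ge0. \tag{6}
$$

The statements above are proved in Section V. They yield the following bounds on the tracking error.

**Theorem 4.4.** In the setting of Theorem 4.3, the following hold.

1. Let $2\le p<p'\le\infty$ and $\xi_k=\max_i|v_{k,i}|+\|\delta_{k+1}\|$. If $\sigma=\sup_k\|\xi_k\|_{L_{p'}}<\infty$, then, with no independence assumption,
$$
\limsup_{k\to\infty}\Big\|\max_i\|\tilde\theta_{k,i}\|\Big\|_{L_p}\le C_{p,p'}B\sigma ,
$$
where $C_{p,p'}$ depends only on $p$, $p'$ and the model constants.
2. $J_G\le CB$.

*Proof.* For $k_0\le t\le k$, put $H_{k,t}=T_k\exp\{-\sum_{s=t}^{k-1}q_0/(3T_s)\}$. Lemma 4.1, with $R=T_s$ at step $s$, gives

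$$
\max_i\|\tilde\theta_{k,i}\|^2\le T_kV_k\le H_{k,k_0}V_{k_0}+C\sum_{t=k_0+1}^kH_{k,t}\,\xi_{t-1}^2. \tag{7}
$$

Let $d=k-t\ge1$, and let $\bar T$ be the arithmetic mean of $T_t,\dots,T_{k-1}$. Since $\sum_{s=t}^{k-1}1/T_s\ge d/\bar T$, we have $H_{k,t}\le CT_k\min\{1,\bar T^2/d^2\}$. By (6), $\|T_s\|_{L_a}\le C_aB$ for all finite $a\ge1$ and $s\ge k_0$. Hölder's inequality then gives

$$
\|H_{k,t}\|_{L_a}\le C_aB\min\{1,B^2/d^2\}.
$$

Also $H_{k,k}=T_k$. So $\sum_t\|H_{k,t}\|_{L_a}\le C_aB^2$, and $\|H_{k,k_0}\|_{L_a}\to0$. Lemma 4.1 shows that $V_{k_0}\in L_{p'/2}$. Take $L_{p/2}$ norms in (7) and apply Hölder's inequality with $1/a=2/p-2/p'$. This proves part 1.

Part 2 uses the usual consistency argument [2], [9]. By part 1 with zero noise, the response to the initial errors tends to zero in $L_2$. We may therefore take the initial errors to be zero. Condition on all regressors, which fixes the weights, and suppose that $\mathbb E\tilde\theta_{k,j}\tilde\theta_{k,j}^\top\le P_{k,j}$ for every $j$. The bracket $z_j$ in (4) satisfies

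$$
\mathbb Ez_jz_j^\top\le(I-L_{k,j}\varphi_{k,j}^\top)P_{k,j}(I-L_{k,j}\varphi_{k,j}^\top)^\top+r_jL_{k,j}L_{k,j}^\top+Q=\bar P_{k+1,j}.
$$

By Jensen's inequality, for every vector $x$,

$$
\mathbb E\big(x^\top P_{k+1,i}^{-1}\tilde\theta_{k+1,i}\big)^2\le\sum_ja_{ji}\,x^\top\bar P_{k+1,j}^{-1}x=x^\top P_{k+1,i}^{-1}x .
$$

Thus the matrix bound holds at time $k+1$, and by induction at all times. Removing the conditioning gives $J_G\le\limsup_k\mathbb ET_k\le CB$. ∎

Combining these theorems with Remark 4.1 gives the worst-case orders.

**Corollary 4.1.** Fix $m=2$, $Q=I$, $r_i=1$, $h=M=1$ and $\lambda=11/12$. For a given rule, take the supremum of $J_G$ over all graphs of diameter at most $D$ and all regressors satisfying Assumptions 3.1 and 3.2, and over all initial values. As $D\to\infty$, this supremum is

- $\Omega(D^2)$ for every continuous memoryless rule;
- $\Theta(D^2)$ for the trace rule;
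- $e^{\Theta(D)}$ for the determinant rule.

**Remark 4.2.** The lower bounds on $J_d$ show that the same orders hold for the best constant in part 1 of Theorem 4.4. That part asks for a higher noise moment than the logarithmic condition of [1, Theorem 4.2]. What it improves is the dependence on the network.

**Remark 4.3.** Time invariance cannot be dropped from Theorem 4.1. On that path, let neighbors swap their estimates and covariances alternately across the odd and the even edges. Each local filter then sweeps the whole path every $2n$ steps, so $\limsup_kT_k\le2(\max_ir_i+2n)$, which is linear in $D$.

## V. Proofs of the Main Results

### A. Proof of Lemma 4.1

Fix a sensor and drop its indices. Let $x=\tilde\theta_k$, $P^+=(P^{-1}+\varphi\varphi^\top/r)^{-1}$ and $x^+=(I-L\varphi^\top)x-Lv$. Then $(P^+)^{-1}x^+=P^{-1}x-\varphi v/r$. Expanding the nonnegative quantity

$$
(x^+-x)^\top P^{-1}(x^+-x)+(\varphi^\top x^++v)^2/r
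$$

gives $(x^+)^\top(P^+)^{-1}x^+\le x^\top P^{-1}x+v^2/r$.

Apply Lemma A.1 of the Appendix with $X=P^++Q/2$ and $Y=Q/2$. Since $P^+\le RI$ and $R\ge q_0$,

$$
X\ge\Big(1+\frac{q_0}{2R}\Big)P^+\ge e^{q_0/(3R)}P^+ .
$$

Hence the bracket $z=x^++\delta$ in (4) satisfies

$$
z^\top\bar P^{-1}z\le e^{-q_0/(3R)}V_k+v^2/r+2\|\delta\|^2/q_0 .
$$

Finally, write $e=\tilde\theta_{k+1,i}$. By (3) and (4),

$$
0\le\sum_ja_{ji}(z_j-e)^\top\bar P_{k+1,j}^{-1}(z_j-e)
=\sum_ja_{ji}z_j^\top\bar P_{k+1,j}^{-1}z_j-e^\top P_{k+1,i}^{-1}e .
$$

The last two displays prove the lemma. ∎

### B. Proof of Lemma 4.2

Since $Q=I$, we have $(I-L_{k,j}\varphi_{k,j}^\top)P_{k,j}z+z=\bar P_{k+1,j}z$ for every vector $z$. Therefore

$$
\tilde\theta_{k,i}=P_{k,i}z\quad\text{solves (4) when } v_{k,i}\equiv0\text{ and }\delta_k\equiv z. \tag{8}
$$

In other words, the reported covariance is exactly the lag under a constant drift.

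Take $z=e_1+e_2$, so that $\|P_{k,i}z\|\ge\|P_{k,i}\|$ for diagonal $P_{k,i}$. Any other solution with this drift differs from (8) by a noise-free solution. By Lemma 4.1, that difference is $O(\sqrt{\rho_k})$, and it tends to zero if $\rho<\infty$. In both cases $J_d\ge\rho$.

For $J_G$, we choose arbitrarily large times $k$ and numbers $R\ge1$ such that, with $d=\min\{k,\lceil6R\rceil\}$,

$$
\rho_k\ge0.9R,\qquad \rho_t\le R\quad(k-d\le t\le k).
$$

If $\rho<\infty$, take $R=1.1\rho$ and large $k$ with $\rho_k\ge0.99\rho$. In this case $d=\lceil6R\rceil$. If $\rho=\infty$, take $k$ with $\rho_k=\max_{t\le k}\rho_t\ge9\rho_0$, and put $R=\rho_k$. In this case $R$ can be made arbitrarily large.

Choose $i$ and a unit vector $z$ with $\|P_{k,i}z\|=\rho_k$. Let $\Psi_t$ be the deterministic matrix that multiplies $\delta_t$ in $\tilde\theta_{k,i}$. Starting (8) at time $k-d$ gives

$$
P_{k,i}z=x+\sum_{t=k-d+1}^k\Psi_tz,
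$$

where $x$ is the noise-free response to the errors $P_{k-d,j}z$, $j=1,\dots,n$. By Lemma 4.1,

$$
\|x\|^2\le R\,\rho_{k-d}\,e^{-d/(3R)} .
$$

The right side is at most $e^{-2}R^2$ if $d=\lceil6R\rceil$, and at most $R\rho_0\le R^2/9$ otherwise. So $\|x\|\le0.4R$, and the sum has norm at least $R/2$. Independence and the Schwarz inequality give

$$
\mathbb E\|\tilde\theta_{k,i}\|^2\ge\sum_{t=k-d+1}^k\|\Psi_tz\|^2\ge\frac{R^2}{4d}\ge\frac R{28}.
$$

This proves the lemma. ∎

### C. Proof of Theorem 4.1

*Step 1: reduction to an equilibrium.* The covariance recursion preserves diagonal matrices. In the logarithms of the diagonal entries, it is a continuous map $F:\mathbb R^{2n}\to\mathbb R^{2n}$.

Suppose that every diagonal initial condition gives $\rho<N^2/338$. By (5), all orbits then eventually remain in one bounded set. Lemma A.2 shows that $F$ has a fixed point. We obtain a contradiction by proving that every fixed point has $\rho\ge N^2/338$, whatever its weights are.

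*Step 2: elimination of the weights.* At a fixed point, write $\bar P_i^{-1}=\mathrm{diag}(u_i,w_i)$, where $0<u_i,w_i<1$. If sensor $i$ does not observe the first coordinate, then $(P_i^{-1})_{11}=u_i/(1-u_i)\ge u_i+u_i^2$. The same holds for the second coordinate. Thus

$$
\sum_ja_{ji}(u_j-u_i)\ge u_i^2\quad(i>N),\qquad
\sum_ja_{ji}(w_j-w_i)\ge w_i^2\quad(i\le2N). \tag{9}
$$

Induction from the right end of the path shows that $\alpha_i:=u_{i-1}-u_i>0$ for $i>N$. Induction from the left end shows that $\beta_i:=w_i-w_{i-1}>0$ for $2\le i\le2N+1$. Put $s_i=\alpha_i/\beta_i$ for $N+1\le i\le2N+1$.

Call $i$ *silent* if $N<i\le2N$. For silent $i$, (9) reads

$$
a_{i-1,i}\alpha_i-a_{i+1,i}\alpha_{i+1}\ge u_i^2,\qquad
a_{i+1,i}\beta_{i+1}-a_{i-1,i}\beta_i\ge w_i^2 .
$$

Multiply the second inequality by $s_i$ and add it to the first:

$$
a_{i+1,i}\,\beta_{i+1}(s_i-s_{i+1})\ge u_i^2+s_iw_i^2 .
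$$

In particular, $s_i$ is strictly decreasing. Let $\epsilon$ be the smallest of all the numbers $u_i,w_i$. Using $a_{i+1,i}\le1$ and $x+y\ge x^{1/4}y^{3/4}$, we obtain, for every silent $i$,

$$
\frac{s_i-s_{i+1}}{s_i^{3/4}}\cdot\frac{w_{i+1}-w_i}{w_i^{3/2}}\ge\epsilon^{1/2}. \tag{10}
$$

*Step 3: counting the silent sensors.* Since $w_i$ increases and lies in $[\epsilon,1)$, at most $\log_2(1/\epsilon)\le2\epsilon^{-1/2}$ silent indices satisfy $w_{i+1}>2w_i$. Let $\mathcal I$ be the set of silent indices with $s_i\le1$ and $w_{i+1}\le2w_i$. Then

$$
\sum_{i\in\mathcal I}\frac{s_i-s_{i+1}}{s_i^{3/4}}\le\int_0^1s^{-3/4}ds=4,
$$

and, because $\sqrt2(1+\sqrt2)<4$,

$$
\sum_{i\in\mathcal I}\frac{w_{i+1}-w_i}{w_i^{3/2}}\le4\sum_{i\in\mathcal I}\big(w_i^{-1/2}-w_{i+1}^{-1/2}\big)\le4\epsilon^{-1/2}.
$$

Sum the square roots of (10) over $\mathcal I$ and apply the Schwarz inequality. This gives $|\mathcal I|\le4\epsilon^{-1/2}$. Hence at most $6\epsilon^{-1/2}$ silent indices have $s_i\le1$.

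The inequalities (9) keep their form when the path is reversed and $u,w$ are exchanged. This operation inverts the ratio $s_i$ on each edge. So at most $6\epsilon^{-1/2}$ silent indices have $s_{i+1}\ge1$. At most one index has $s_i>1>s_{i+1}$. Altogether, $N\le13\epsilon^{-1/2}$.

Finally, $1/\epsilon=\max_i\|\bar P_i\|\le\rho+1\le2\rho$, so $\rho\ge N^2/338$. This is the required contradiction. The error bounds follow from Lemma 4.2 and $D<3N$. ∎

### D. Proof of Theorem 4.2

We first record what optimality of the weights implies. Part (a) and inequality (11) are the classical conditions for D- and A-optimal designs [12], [13].

**Lemma 5.1.** Let $X_j>0$ be finitely many $m\times m$ matrices, and let $P=(\sum_ja_jX_j^{-1})^{-1}$ for a probability vector $(a_j)$.

(a) If $(a_j)$ minimizes $\det P$, then $\mathrm{Tr}(PX_j^{-1})\le m$ for every $j$, with equality when $a_j>0$. In particular, $P\le mX_j$.

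(b) If $(a_j)$ minimizes $\mathrm{Tr}P$, then for every $j$, including those with $a_j=0$, we have $\Delta_j:=\mathrm{Tr}X_j-\mathrm{Tr}P\ge0$ and

$$
(x^\top Px)^{1/2}\le(x^\top X_jx)^{1/2}+\tfrac12\Delta_j^{1/2}\qquad(\|x\|\le1).
$$

*Proof.* Differentiate the objective at $t=0$ along the feasible information matrices $(1-t)P^{-1}+tX_j^{-1}$.

For the determinant, this gives $\mathrm{Tr}(PX_j^{-1})\le m$. The weighted mean of these traces is $m$, which gives the equality statement. Each eigenvalue of $X_j^{-1/2}PX_j^{-1/2}$ is at most its trace, so $P\le mX_j$.

For the trace, it gives

$$
\mathrm{Tr}(PX_j^{-1}P)\le\mathrm{Tr}P. \tag{11}
$$

Consequently,

$$
0\le\mathrm{Tr}\big[(P-X_j)X_j^{-1}(P-X_j)\big]=\mathrm{Tr}(PX_j^{-1}P)-2\mathrm{Tr}P+\mathrm{Tr}X_j\le\Delta_j .
$$

It follows that

$$
x^\top(P-X_j)x\le\|X_j^{1/2}x\|\,\|X_j^{-1/2}(P-X_j)x\|\le(x^\top X_jx)^{1/2}\Delta_j^{1/2}.
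$$

Completing the square proves (b). ∎

We now prove the theorem. All covariances remain diagonal, so write

$$
\bar P_{k,i}^{-1}=\mathrm{diag}(u_{k,i},w_{k,i}),\qquad P_{k,i}^{-1}=\mathrm{diag}(U_{k,i},W_{k,i}).
$$

These entries lie in $(0,1)$ for $k\ge1$. Put $o_d=N+3d$ for $0\le d\le N$. By (2), for $k\ge1$:

- every sensor $j>N$ has $w_{k+1,j}=f(W_{k,j})$;
- every sensor with zero regressor has $u_{k+1,j}=f(U_{k,j})\le1/2$;
- every sensor $i=o_d$ with $d\ge1$ has $u_{k+1,i}\ge f(100)>0.99$.

Define $S_d=\limsup_k\max_{j\ge o_d}w_{k,j}$. We show that $S_d\le S_{d-1}/1.1$.

Fix $d\ge1$, $i=o_d$ and $S>S_{d-1}$. For all large $k$, we have $w_{k,j}\le S$ for every $j\ge o_{d-1}$. We claim that, for all large $k$,

$$
W_{k,i}\le\max\{w_{k,i},\,S/1.1\}. \tag{12}
$$

Suppose this fails at a large time $k$, and write $U=U_{k,i}$, $W=W_{k,i}$. Then $S/1.1<W\le S$. Since $W\ne w_{k,i}$, some neighbor $j=i\pm1$ has positive weight. For any such $j$, Lemma 5.1(a) gives

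$$
\frac{u_{k,j}}U=2-\frac{w_{k,j}}W\ge0.9,\qquad \frac{u_{k,i}}U+\frac{w_{k,i}}W\le2. \tag{13}
$$

We draw two consequences.

First, sensor $i$ held little information on the second coordinate at time $k-1$. Indeed, $u_{k,j}\le1/2$ and (13) give $U\le5/9$. Hence

$$
w_{k,i}\le(2-0.99\cdot1.8)W\le S/4 .
$$

At time $k-1$, optimality gives $U_{k-1,i}W_{k-1,i}\ge u_{k-1,i}w_{k-1,i}$. Also $U_{k-1,i}\le u_{k-1,i}$, since sensor $i$ has the largest first entry in its neighborhood. Therefore

$$
w_{k-1,i}\le W_{k-1,i}\le2f(W_{k-1,i})=2w_{k,i}\le S/2 .
$$

Second, sensor $j$ relied mostly on sensor $i$ at time $k-1$. Indeed, (13) gives $U\ge0.495$, and so $u_{k,j}\ge0.4455>f(4/5)$. Thus $U_{k-1,j}>4/5$. The members of $\mathcal N_j$ other than $i$ have zero regressors. Hence $a=a_{ij}(k-1)$ satisfies $a+(1-a)/2>4/5$, that is, $a>3/5$.

These two facts give

$$
w_{k,j}\le W_{k-1,j}\le aS/2+(1-a)S\le0.7S .
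$$

This holds for each $j=i\pm1$ with positive weight, and $w_{k,i}\le S/4$. So $W\le0.7S$, which contradicts $W>S/1.1$. The claim (12) follows.

Let $Z_k=\max_{j\ge i}w_{k,j}$. Sensors $j>i$ have all their neighbors in $\{i,\dots,n\}$. Thus (12) gives $Z_{k+1}\le f(\max\{Z_k,S/1.1\})$ for large $k$, and hence

$$
S_d\le f(\max\{S_d,S/1.1\}).
$$

Since $f(x)<x$ for $x>0$, we get $S_d\le S/1.1$. Now let $S$ decrease to $S_{d-1}$.

As $S_0\le1$, it follows that $S_N\le1.1^{-N}$. Therefore $2\rho\ge\rho+1\ge1.1^N$. Lemma 4.2 and $D<4N$ complete the proof. ∎

### E. Proof of Theorem 4.3

By Lemma 5.1(b), the trace rule can lose accuracy in one direction only by lowering the trace. These reductions telescope along a walk in the graph.

**Lemma 5.2.** Suppose Assumption 3.1 holds. Let $i,j$ be any sensors, $d=k-t\ge D$ and $x=\psi_{t,j}$. Under the trace rule,

$$
x^\top P_{k,i}x\le3r_j+3qd^2+d\,(T_t+qd-\mathrm{Tr}P_{k,i}), \tag{14}
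$$

and the last bracket is nonnegative. Under the determinant rule,

$$
x^\top P_{k,i}x\le m^d(r_j+qd). \tag{15}
$$

*Proof.* Choose a walk $j=i_t,i_{t+1},\dots,i_k=i$. Put $p_t=\sqrt{r_j}$, and $p_s=(x^\top P_{s,i_s}x)^{1/2}$ for $s>t$. We have $\|x\|\le1$ and $\varphi^\top(P^{-1}+\varphi\varphi^\top/r)^{-1}\varphi\le r$. So (2) gives

$$
x^\top\bar P_{s,i_{s-1}}x\le p_{s-1}^2+q\qquad(t<s\le k).
$$

Under the determinant rule, Lemma 5.1(a) yields $p_s^2\le m(p_{s-1}^2+q)$, which proves (15).

Under the trace rule, put $\Delta_s=\mathrm{Tr}\bar P_{s,i_{s-1}}-\mathrm{Tr}P_{s,i_s}\ge0$. Since $\mathrm{Tr}\bar P_{s,i_{s-1}}\le\mathrm{Tr}P_{s-1,i_{s-1}}+q$,

$$
\sum_{s=t+1}^k\Delta_s\le T_t+qd-\mathrm{Tr}P_{k,i}.
$$

Lemma 5.1(b) gives $p_s\le p_{s-1}+\sqrt q+\frac12\sqrt{\Delta_s}$. By the Schwarz inequality,

$$
p_k\le\sqrt{r_j}+d\sqrt q+\tfrac12\Big(d\sum_s\Delta_s\Big)^{1/2}.
$$

Squaring, with $(a+b+c)^2\le3(a^2+b^2+c^2)$, proves (14). ∎

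The next lemma converts conditional excitation into realized excitation. It is proved in Appendix B. For an integer $b\ge1$, define

$$
\Gamma_s=\frac1b\sum_{j=sb}^{(s+1)b-1}G_j,\qquad\gamma_s=\lambda_{\min}(\Gamma_s)\in[0,1],\qquad
\Sigma_{s,K}=\sum_{j=s-K+1}^s\gamma_j .
$$

**Lemma 5.3.** Under Assumption 3.2, there are $\kappa\in(0,1]$ and an integer $b_0\ge1$, depending only on $m,h,M,\lambda$, such that

$$
\mathbb P\{\Sigma_{s,K}<\kappa K\}\le e^{-\kappa bK}\qquad(b\ge b_0,\ 1\le K\le s).
$$

Let $b\ge b_0$ and $\ell=bh$. The matrix $\Gamma_s$ is a nonnegative combination, of total weight at most one, of the matrices $\psi_{t,j}\psi_{t,j}^\top$ with $s\ell<t\le(s+1)\ell$.

Let $\nu_s$ be the largest $K\in\{1,\dots,s\}$ with $\Sigma_{s,K}<\kappa K$, and let $\nu_s=0$ if there is none. By Lemma 5.3,

$$
\mathbb P\{\ell\nu_s>x\}\le\sum_{K>x/\ell}e^{-\kappa bK}\le\frac{e^{-\kappa x/h}}{1-e^{-\kappa}} .
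$$

It therefore suffices to show that, for every large $k$, there is a deterministic $s$ with

$$
T_k\le CB+C\ell\nu_s. \tag{16}
$$

*The trace rule.* Take $b=\max\{b_0,D\}$, so that $D\le\ell\le CD$. Write $\tau_s=T_{s\ell}$. Let $k=(s+2)\ell$, and choose $i$ with $\mathrm{Tr}P_{k,i}=\tau_{s+2}$.

For $s\ell<t\le(s+1)\ell$, the number $d=k-t$ satisfies $D\le d\le2\ell$. Also $T_t+qd\le\tau_s+2q\ell$ by (5). Averaging (14) over $t$ and $j$ gives

$$
\gamma_s\tau_{s+2}\le\mathrm{Tr}(P_{k,i}\Gamma_s)\le3\max_jr_j+16q\ell^2+2\ell(\tau_s-\tau_{s+2}).
$$

Since $\gamma_s\le1$, this implies

$$
\tau_{s+2}\le\Big(1-\frac{\gamma_s}{3\ell}\Big)\tau_s+C\ell .
$$

Put $Y_s=\tau_s+\tau_{s+1}$. By (5), $\tau_s\ge(Y_s-q\ell)/2$. Hence

$$
Y_{s+1}=Y_s+\tau_{s+2}-\tau_s\le e^{-\gamma_s/(6\ell)}Y_s+C\ell .
$$

Iterating, we obtain

$$
Y_{s+1}\le Y_1e^{-\Sigma_{s,s}/(6\ell)}+C\ell\sum_{K=0}^{s-1}e^{-\Sigma_{s,K}/(6\ell)} .
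$$

By the definition of $\nu_s$, the sum is at most $1+\nu_s+6\ell/\kappa$.

For the first term, note that $Y_1\le2T_0+3q\ell$. Take $s$ so large that this number is at most both $\ell s$ and $\ell e^{\kappa s/(6\ell)}$. The first term is then at most $\ell$ if $\nu_s<s$, and at most $\ell\nu_s$ if $\nu_s=s$. Thus $Y_{s+1}\le C\ell^2+C\ell\nu_s$.

For $(s+1)\ell\le k<(s+2)\ell$, we have $T_k\le Y_{s+1}+q\ell$. This proves (16) with $B=D^2$.

*The determinant rule.* Take $b=b_0$, so that $\ell\le C$, and put $t_s=(s+1)\ell+D$. Averaging (15) gives

$$
\gamma_sT_{t_s}\le m^{D+\ell}\big(\max_jr_j+q(D+\ell)\big)\le CDm^D .
$$

Let $t_s\le k<t_{s+1}$. If $\nu_s<s$, then some $s'\in[s-\nu_s,s]$ has $\gamma_{s'}\ge\kappa$. By (5),

$$
T_k\le CDm^D+q\ell(\nu_s+1).
$$

If $\nu_s=s$, then $T_k\le T_0+qk\le2q\ell\nu_s$ once $s$ exceeds a deterministic threshold. This proves (16) with $B=Dm^D$. ∎

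## VI. An Illustrative Example

The following example shows that balanced weights, as required in [1], admit no bound in terms of $D$ and the model constants alone. It can be checked by hand.

Take two undirected stars with $N\ge2$ vertices each, join their centers, and add self-loops. Then $n=2N$ and $D=3$. Sensors in the left star have regressor $e_1$, and those in the right star have regressor $e_2$. Let $Q=P_{0,i}=I$ and $r_i=1$. Here $G_k=I/8$ for every $N$.

Consider any deterministic balanced weights, even time-varying ones. Let $U_{k,i}=(P_{k,i}^{-1})_{11}$, and let $A_k$ be the sum of $U_{k,i}$ over the right star. The only outside sensor with an arrow into that star is the left center, and by balance it contributes at most one to $A_{k+1}$. For $k\ge1$, we have $1/\rho_k\le U_{k,i}\le1$, and $f(U)\le U-U^2/2$ on $[0,1]$. Using balance again,

$$
A_{k+1}\le1+\sum_{j\text{ in the right star}}f(U_{k,j})\le A_k+1-\frac N{2\rho_k^2}.
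$$

Since $A_k\ge0$ for all $k$, this forces $\rho\ge\sqrt n/2$. Lemma 4.2 gives $J_G\ge\sqrt n/56$.

Now consider the trace rule. Left sensors have $(\bar P_{k,i})_{11}\le2$, and right sensors have $(\bar P_{k,i})_{22}\le2$. Each center could give weight $1/2$ to both centers, so its optimal trace is at most $8$. Each leaf could copy its center, so its optimal trace is at most $10$ for $k\ge2$. The proof of Theorem 4.4(2) then gives $J_G\le10$ for every $n$.

## VII. Concluding Remarks

For the regression model of [1], weight optimization can replace the dependence on the adjacency matrix by a factor $D^2$, with no further dependence on the number of sensors. No continuous memoryless rule has a better worst-case order. The local trace rule attains this order, while the determinant rule has an exponential worst case.

The numerical constants have not been optimized. The lower bound of Theorem 4.1 is a worst case over initial covariances, and it does not cover rules that use a clock, stored history or the measurements $y_{k,i}$. The upper bound relies on the identity state transition in (1), under which the trace grows by at most $\mathrm{Tr}Q$ per step. The sharp joint dependence on $D$, the dimension and the excitation level is not determined here.

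## Appendix A: Some Basic Lemmas

**Lemma A.1.** For matrices $X,Y>0$ and vectors $x,y$,

$$
(x+y)^\top(X+Y)^{-1}(x+y)\le x^\top X^{-1}x+y^\top Y^{-1}y .
$$

This follows from $x^\top X^{-1}x=\max_z(2z^\top x-z^\top Xz)$.

**Lemma A.2.** Let $F:\mathbb R^d\to\mathbb R^d$ be continuous. If there is a bounded set in which every orbit eventually remains, then $F$ has a fixed point.

*Proof.* This is a standard consequence of the following theorem of Horn [14]. Let $S_0\subset S_1\subset S_2$ be convex subsets of a Banach space, with $S_0,S_2$ compact and $S_1$ open relative to $S_2$. Let $F$ be continuous, and suppose that for some integer $l\ge1$,

$$
F^j(S_1)\subset S_2\quad(1\le j<l),\qquad F^j(S_1)\subset S_0\quad(l\le j<2l).
$$

Then $F$ has a fixed point in $S_0$.

Let $O$ be an open ball containing the given bounded set. By continuity and compactness, each compact set $K$ has an integer $l(K)$ such that every orbit from $K$ visits $O$ at some time in $\{1,\dots,l(K)\}$. So orbits from $\bar O$ stay in the compact set $\bigcup_{0\le j\le l(\bar O)}F^j(\bar O)$.

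Choose a closed ball $S_0$ containing this set, and an open ball $S_1\supset S_0$. Orbits from $\bar S_1$ lie in $S_0$ from time $l(\bar S_1)$ onward. Before that time they lie in some closed ball $S_2\supset S_1$. Horn's theorem now applies. ∎

## Appendix B: Proof of Lemma 5.3

Consider $J$ consecutive indices $j\ge1$ and deterministic unit vectors $x_j$. The variable $Z_j=x_j^\top G_jx_j$ lies in $[0,1]$, is $\mathcal F_{(j+1)h}$-measurable, and satisfies $\mathbb E[Z_j\mid\mathcal F_{jh}]\ge\lambda_j$. Since $e^{-z}\le1-z/2$ on $[0,1]$, successive conditioning gives

$$
\mathbb E\exp\Big\{\sum_j(\lambda_j/2-Z_j)\Big\}\le1 .
$$

Next, $\lambda_j\le h/(h+1)$ implies $e^{-(h+1)\lambda_j}\le1-\lambda_j$. By Assumption 3.2 and Jensen's inequality,

$$
\mathbb E\exp\Big\{-\tfrac12\sum_j\lambda_j\Big\}\le(M\lambda^J)^{1/(2h+2)} .
$$

Put $\kappa=\min\{1,\log(1/\lambda)/(16h+16)\}$. The Schwarz inequality and the last two displays give $\mathbb E\exp\{-\frac12\sum_jZ_j\}\le Me^{-4\kappa J}$. Hence

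$$
\mathbb P\Big\{\sum_jZ_j\le2\kappa J\Big\}\le Me^{-3\kappa J}. \tag{17}
$$

Fix a $\kappa/2$-net of the unit sphere of $\mathbb R^m$, and let $N_0$ be its size, which depends only on $m$ and $\kappa$. Since $0\le\Gamma_t\le I$, some point $x$ of the net satisfies $x^\top\Gamma_tx\le\gamma_t+\kappa$.

Suppose $\Sigma_{s,K}<\kappa K$. Choosing such a point in each of the $K$ windows produces the event in (17) with $J=bK$. There are $N_0^K$ possible choices, so

$$
\mathbb P\{\Sigma_{s,K}<\kappa K\}\le MN_0^Ke^{-3\kappa bK}.
$$

This is at most $e^{-\kappa bK}$ whenever $e^{2\kappa b}\ge MN_0$, which determines $b_0$. ∎

## References

[1] S. Xie, D. Gan, and Z. Liu, "Stability analysis of distributed Kalman filtering algorithm for stochastic regression model," arXiv:2411.01198, 2024.

[2] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. American Control Conference*, 1997.

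[3] E. Sebastián, E. Montijano, and C. Sagüés, "ECO-DKF: Event-triggered and certifiable optimal distributed Kalman filter under unknown correlations," arXiv:2311.02406, 2023.

[4] M. F. Ahmed and V. Frémont, "Decentralized multi-robot obstacle detection and tracking in a maritime scenario," arXiv:2602.12012, 2026.

[5] M. Reinhardt, B. Noack, P. O. Arambel, and U. D. Hanebeck, "Minimum covariance bounds for the fusion under unknown correlations," *IEEE Signal Processing Letters*, vol. 22, 2015.

[6] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

[7] J. Qian, P. Duan, Z. Duan, and L. Shi, "Harmonic-coupled Riccati equation and its applications in distributed filtering," arXiv:2211.11247, 2022.

[8] Z. Hu, B. Chen, C. Sun, and L. Yu, "Covariance-intersection-based distributed Kalman filtering: Stability problems revisited," arXiv:2504.05681, 2025.

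[9] X. He, W. Xue, and H. Fang, "Consistent distributed state estimation with global observability over sensor network," *Automatica*, vol. 92, 2018.

[10] L. Guo, "Stability of recursive stochastic tracking algorithms," *SIAM Journal on Control and Optimization*, vol. 32, 1994.

[11] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms on the line graph," *IEEE Transactions on Automatic Control*, vol. 56, 2011.

[12] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canadian Journal of Mathematics*, vol. 12, 1960.

[13] J. Kiefer, "General equivalence theory for optimum designs (approximate theory)," *Annals of Statistics*, vol. 2, 1974.

[14] W. A. Horn, "Some fixed point theorems for compact maps and flows in Banach spaces," *Transactions of the American Mathematical Society*, vol. 149, 1970.
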